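# The sample complexity of pattern classification with sigmoid networks: small weights suffice for dependent and perturbed data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bartlett showed that, for independent training examples, the misclassification probability of a sigmoid network is controlled by the size of its weights. We show that for smooth squashing functions, including the standard sigmoid, independence is unnecessary, and the conclusion holds even if an adversary perturbs the patterns. Consider networks of fixed depth $\ell$ and arbitrary width on $[-1,1]^n$, in which the weights of each unit have $\ell_1$ norm at most $A$. Let an arbitrary random process generate $m$ examples, and let each pattern be moved by Euclidean distance at most $\epsilon$. Then the average conditional probability of error exceeds the proportion of training examples with worst-case margin below $\gamma$ by
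$$O\left(\frac{A^\ell\,(1+\epsilon A^{\ell-1})}{\gamma}\sqrt{\frac{\log n}{m}}\right),$$
with no hidden logarithms. For $\epsilon=0$, this removes the logarithmic factor that earlier bounds for dependent data lose at every layer. For the standard sigmoid, large $A$ and large $n$, the dependence on $A$, $\gamma$, $\epsilon$ and $m$ is optimal up to logarithms, even for independent data. The main step is an exact representation of every such network as an average of bounded functions with short descriptions.

**Index Terms:** neural networks, margins, dependent data, adversarial perturbations, computational learning theory.

## 1 Introduction

A network with many parameters can generalize well if its weights are small. The main theorem of Bartlett [3, Theorem 28, part 2] makes this precise for networks of depth $\ell$ on $[-B,B]^n$, with an $L$-Lipschitz squashing function and weights of $\ell_1$ norm at most $A$ in each unit. It bounds the misclassification probability by the proportion of training examples with margin below $\gamma$, plus a term of order
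$$\sqrt{\frac{B^2(AL)^{\ell(\ell+1)}}{\gamma^{2\ell}}\cdot\frac{\log n\,\log^2m}{m}}. \tag{1}$$
For fixed depth, Rademacher averages reduce this to
$$\frac{B(AL)^\ell}{\gamma}\sqrt{\frac{\log n}{m}} \tag{2}$$
(see [4, 13]). Golowich, Rakhlin and Shamir [9] showed that the constant in (2) need grow no faster than $\sqrt\ell$.

These results have two limitations. The first is that they need independent examples. Rakhlin, Sridharan and Tewari [19] treat arbitrary processes through sequential Rademacher complexity, but their contraction inequality loses a factor $\log^{3/2}m$ at each layer. Block, Dagan and Rakhlin [6] remove such factors under assumptions on the growth of the sequential fat-shattering dimension. Their entropy integral diverges at the growth rate $\gamma^{-2}$, which is the rate that occurs here.

The second limitation is that they do not cover perturbed patterns. Yin, Ramchandran and Bartlett [24] and Khim and Loh [12] bound surrogates for the adversarial error. Bounds for the adversarial error itself involve the width [1], norms of entire weight matrices [23], or covering numbers of the perturbation set [17]. The first two quantities are unbounded in Bartlett's class. Covering a Euclidean ball of radius $\epsilon$ at the required scale multiplies the sample size by about $(\epsilon(AL)^\ell/\gamma)^2\log n$, so that it grows as $\gamma^{-4}$.

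This paper removes both limitations for squashing functions with four bounded derivatives. Informally, the results are as follows. Theorems 8 and 10 give precise statements.

> At any fixed depth, the bound (2) holds for examples generated by an arbitrary random process.

> If patterns may also be moved by Euclidean distance $\epsilon$, it suffices to multiply (2) by $1+\epsilon(AL)^{\ell-1}$. The sample size still grows as $\gamma^{-2}$. The extra factor is necessary, up to logarithms.

We also show that perturbations in the maximum norm can force a sample size nearly linear in $n$, even for two-layer networks with constant weight bounds. So the protection that an $\ell_1$ constraint gives to linear classifiers and to surrogate losses [24] does not extend to the adversarial error of sigmoid networks.

Our constant is exponential in the depth. For independent, unperturbed data, the depth dependence of [9] is therefore better.

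### 1.1 Outline of the paper

Section 2 bounds the misclassification probability for an arbitrary process in terms of a random covering number. It also contains the main technical result, a composition theorem for mixtures. Section 3 estimates the random covering numbers of networks. Section 4 combines these results into the main theorem. Section 5 gives lower bounds, and Section 6 lists open problems.

## 2 Bounds on Misclassification Probability

Throughout, $c$ and $C$ denote positive universal constants whose values may change from line to line. We take $0<\gamma\le1$ and $0<\delta<1/2$, and assume measurability where it is needed.

Let $z_1,\dots,z_m$ be random elements of a set $Z$, with any joint distribution. Let $P_t$ be the conditional distribution of $z_t$ given $z_1,\dots,z_{t-1}$. Write $\bar P=\frac1m\sum_tP_t$, and let $\hat P$ be the empirical distribution. If the examples are independent with distribution $P$, then $\bar P=P$.

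**Definition 1** *Let $\Phi$ be a class of real functions on $Z$. A finite set $\mathcal G$ of functions is a random $\alpha$-cover of $\Phi$ if, for every $\phi\in\Phi$, there is a random $g\in\mathcal G$ such that*
$$\Pr\big(|g(z)-\phi(z)|>\alpha\big)\le1/8\qquad\text{for each }z\in Z.$$
*The smallest size of such a set is denoted $\mathcal N_{\rm r}(\Phi,\alpha)$.*

The logarithm of this number is essentially the randomized one-way communication complexity [14] of approximating $\phi(z)$. A related notion of fractional cover appears in [6].

**Theorem 2** *Suppose $s\ge\max\{1,\ln\mathcal N_{\rm r}(\Phi,\gamma/4)\}$. Each of the following holds, simultaneously for all $\phi\in\Phi$, with probability at least $1-\delta$:*
$$\bar P\{\phi\le0\}\le\hat P\{\phi<\gamma\}+C\sqrt{\frac{s+\ln(1/\delta)}m}, \tag{3}$$
$$\bar P\{\phi\le0\}\le2\hat P\{\phi<\gamma\}+C\,\frac{s\ln(2+m/s)+\ln(1/\delta)}m. \tag{4}$$

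Inequality (4) comes from the random voting argument of Schapire, Freund, Bartlett and Lee [21]. That argument would introduce a logarithm in (3). To avoid it, here and at every layer of a network, we use exact representations.

**Definition 3** *A class $F$ of functions on $Z$ has a $(b,K)$-representation if there is a countable indexed family $\mathcal G$ of functions $g:Z\to[-b,b]$, with lengths $\operatorname{len}(g)$ satisfying $\sum_ge^{-\operatorname{len}(g)}\le1$, such that for every $f\in F$ some random $g\in\mathcal G$ has*
$$\mathbb E\,g(z)=f(z)\ \text{ for all }z,\qquad \mathbb E\operatorname{len}(g)\le K.$$
*When $Z\subseteq\mathbb R^n$, the representation has slope $\Lambda$ if each $g\in\mathcal G$ satisfies*
$$|g(x)-g(x')|\le\sum_i\lambda_i(g)\,|x_i-x_i'|$$
*for some numbers $\lambda_i(g)\ge0$ with $\sum_i\lambda_i(g)\le\Lambda$.*

Call $\psi:\mathbb R\to[-1,1]$ *smooth* if it has four continuous derivatives, $|\psi'|\le1$, and $|\psi^{(i)}|\le5$ for $i=2,3,4$. The function $\tanh$ is smooth.

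**Theorem 4** *There is a universal constant $C_0\ge1$ with the following property. Let $\psi$ be smooth, and for $\nu=1,2$ let $F_\nu$ have a $(b_\nu,K_\nu)$-representation with $b_\nu\ge1$. Then $\{\psi\circ(f_1+f_2):f_\nu\in F_\nu\}$ has a*
$$\big(C_0,\ C_0(1+b_1^2K_1+b_2^2K_2)\big)\text{-representation.}$$
*If the given representations have slopes $\Lambda_1$ and $\Lambda_2$, the new one has slope $C_0(\Lambda_1+\Lambda_2)$.*

The proof borrows three ideas from simulation. Averaging over subsamples is used for Bernoulli factories by Nacu and Peres [18], and higher-order corrections by Holtz, Nazarov and Peres [11]. Sampling one term of a telescoping series is the debiasing method of [5, 20]. We need an estimator that is bounded, has bounded slope, and draws a number of samples that does not depend on $z$. These properties allow the theorem to be iterated.

**Proof:** Put $k_\nu=\lceil b_\nu^2\rceil$. Fix a level $j\ge0$, let $N_\nu=2^{j+1}k_\nu$, and consider an array $u$ with entries $u_{\nu,t}\in[-b_\nu,b_\nu]$, for $\nu=1,2$ and $1\le t\le N_\nu$.

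Let $q\in\{1,2,4\}$, with $q=4$ allowed only if $j\ge1$. Choose independent uniformly random subsets $S_\nu\subseteq\{1,\dots,N_\nu\}$ of size $N_\nu/q$, and set
$$M_q=\sum_{\nu=1}^2\frac q{N_\nu}\sum_{t\in S_\nu}u_{\nu,t},\qquad T_q(u)=\mathbb E\,\psi(M_q).$$
Note that $M_1$ is not random. Define
$$\Delta_0=2T_1-T_2,\qquad \Delta_j=2T_1-3T_2+T_4\quad(j\ge1).$$
We claim that, for every array,
$$|\Delta_j(u)|\le C2^{-3j/2},\qquad\left|\frac{\partial\Delta_j}{\partial u_{\nu,t}}(u)\right|\le\frac{C2^{-3j/2}}{N_\nu}. \tag{5}$$
Since $\Pr(t\in S_\nu)=1/q$,
$$\frac{\partial T_q}{\partial u_{\nu,t}}=\frac1{N_\nu}\mathbb E[\psi'(M_q)\mid t\in S_\nu]. \tag{6}$$
In particular, (5) holds for $j=0$.

Let $j\ge1$ and $Y_q=M_q-M_1$. This is a sum of two independent centered terms $Y_{q,1}$ and $Y_{q,2}$, one for each row of the array. Fix a row, write $N=N_\nu\ge4$ and $b=b_\nu$, and let $v$ be the row with its mean subtracted. Then $\sum_tv_t=0$, $|v_t|\le2b$ and $\|v\|_2^2\le Nb^2$. Given $t\in S_\nu$, one other specified index lies in $S_\nu$ with probability $p_1$, and two others with probability $p_2$, where
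$$p_1=\frac{N/q-1}{N-1},\qquad p_2=p_1\,\frac{N/q-2}{N-2}.$$
Expanding the sums gives
$$\mathbb E\,Y_{q,\nu}^2=\frac{(q-1)\|v\|_2^2}{N(N-1)},\qquad\mathbb E[Y_{q,\nu}\mid t\in S_\nu]=\frac{(q-1)v_t}{N-1},$$
$$\begin{aligned}\mathbb E[Y_{q,\nu}^2\mid t\in S_\nu]&=\frac{q^2}{N^2}\Big((p_1-p_2)\|v\|_2^2+(1-3p_1+2p_2)v_t^2\Big)\\&=\frac{(q-1)\|v\|_2^2}{(N-1)(N-2)}+O(b^2/N^2).\end{aligned}$$
The factor $q-1$ is three times as large for $q=4$ as for $q=2$, and $b^2/N^2\le4^{-j}$. The other row remains independent and centered under the conditioning, so cross terms vanish. Hence, both unconditionally and given $t\in S_\nu$,
$$\mathbb EY_4-3\mathbb EY_2=0,\qquad|\mathbb EY_4^2-3\mathbb EY_2^2|\le C4^{-j}. \tag{7}$$
Hoeffding's inequality for sampling without replacement [10] gives $\mathbb E|Y_q|^3\le C2^{-3j/2}$. Conditioning on $t\in S_\nu$ increases this moment by a factor of at most four.

Now expand $\psi$ about $M_1$ to second order, with remainder at most $|Y_q|^3$. The constant terms in $\Delta_j$ cancel because $2-3+1=0$, and (7) controls the linear and quadratic terms. This proves the first bound in (5). The same expansion of $\psi'$ in (6) proves the second.

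Next, suppose the entries are independent, and those in row $\nu$ have a common distribution with mean $\mu_\nu$. Let $e_i$ be the expected value of $\psi$ at the sum of two sample means, based on $2^ik_1$ and $2^ik_2$ entries. Then
$$\mathbb E\Delta_0=2e_1-e_0,\qquad \mathbb E\Delta_j=2e_{j+1}-3e_j+e_{j-1}\quad(j\ge1).$$
By the law of large numbers,
$$\sum_{j=0}^J\mathbb E\Delta_j=2e_{J+1}-e_J\longrightarrow\psi(\mu_1+\mu_2). \tag{8}$$

Let $\pi_j=(1-2^{-3/2})2^{-3j/2}$. The new family consists of the functions
$$z\mapsto\pi_j^{-1}\Delta_j\big((g_{\nu,t}(z))_{\nu,t}\big),\qquad\text{with length }\ \ln(1/\pi_j)+\sum_{\nu,t}\operatorname{len}(g_{\nu,t}),$$
where $j\ge0$ and each $g_{\nu,t}$ belongs to the family for $F_\nu$. These lengths satisfy the summability condition. By (5), the functions are bounded by $C$, and they have slope $C(\Lambda_1+\Lambda_2)$.

To represent $\psi\circ(f_1+f_2)$, choose $j$ with probability $\pi_j$ and draw the $g_{\nu,t}$ independently from the distributions representing $f_\nu$. By (8), the mean is correct at every $z$. The expected length is at most
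$$\sum_j\pi_j\Big(\ln(1/\pi_j)+2^{j+1}(k_1K_1+k_2K_2)\Big)\le C(1+b_1^2K_1+b_2^2K_2).\qquad\square$$

**Proof:** (of Theorem 2) Take a random $\gamma/4$-cover of size at most $e^s$. For $\phi\in\Phi$ and its random approximant $g$, put $p_\phi(z)=\Pr(g(z)<\gamma/2)$. Then $p_\phi\ge7/8$ where $\phi\le0$, and $p_\phi\le1/8$ where $\phi\ge\gamma$. The indicators $\mathbf 1\{g<\gamma/2\}$, each given length $s$, form a $(1,s)$-representation of the functions $p_\phi$.

Fix an infinitely differentiable $\omega:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[7/8,\infty)$. Then
$$\mathbf 1\{\phi\le0\}\le\omega\circ p_\phi\le\mathbf 1\{\phi<\gamma\}.$$
A constant multiple of $\omega$ is smooth. So Theorem 4, with $F_2=\{0\}$, gives a $(C,Cs)$-representation of the functions $\omega\circ p_\phi$. For a member $g$ of the representing family, the Azuma–Hoeffding inequality shows that
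$$\bar Pg-\hat Pg\le C\sqrt{\frac{\operatorname{len}(g)+\ln(1/\delta)}m}$$
except with probability $\delta e^{-\operatorname{len}(g)}$. With probability at least $1-\delta$ this holds for all $g$. Averaging over the distribution that represents $\omega\circ p_\phi$ and applying Jensen's inequality gives (3). (This averaging is the familiar step of PAC-Bayesian analysis [16].)

For (4), let $w$ be the majority vote of $k$ independent copies of $\mathbf 1\{g<\gamma/2\}$, where $g$ is again the approximant from the cover. By Hoeffding's inequality, some odd $k\le C\ln(2+m/s)$ ensures
$$\mathbf 1\{\phi\le0\}-s/m\le\mathbb Ew\le\mathbf 1\{\phi<\gamma\}+s/m.$$
For a fixed $\{0,1\}$-valued $w$ we have $P_te^{-w}\le\exp(-P_tw/2)$, so $\exp(m\bar Pw/2-m\hat Pw)$ has expectation at most one. There are at most $e^{ks}$ possible votes. With probability at least $1-\delta$, all of them therefore satisfy
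$$\bar Pw\le2\hat Pw+2\big(ks+\ln(1/\delta)\big)/m.$$
Averaging over $w$ gives (4). $\square$

## 3 Bounds on $\mathcal N_{\rm r}$

From now on, $X=[-B,B]^n$ with $B\ge1$, and $Z=X\times\{-1,1\}$. A *perturbation map* $U$ assigns a nonempty set $U(x)\subseteq X$ to each $x\in X$. The worst-case margin of $h:X\to\mathbb R$ is
$$h^U(x,y)=\inf_{x'\in U(x)}y\,h(x'),$$
and for a class $H$ we write $H^U=\{h^U:h\in H\}$. A *$(k,r)$-set* is a nonempty subset of $X$ that is a union of at most $k$ sets of Euclidean diameter at most $r$.

### 3.1 Mixtures with bounded slope

Bartlett's proof uses Maurey's method of approximating an average by a sample. For a representation with bounded slope, the approximation is uniform over a $(k,r)$-set, at a cost that does not depend on $n$.

**Lemma 5** *Let $f$ belong to a class with a $(b,K)$-representation of slope $\Lambda$. Let $\bar g$ be the mean of $N$ independent draws $g_1,\dots,g_N$ from the distribution representing $f$. For every $(k,r)$-set $W$,*
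$$\mathbb E\sup_{x\in W}|\bar g(x)-f(x)|\le C\,\frac{b\sqrt{\ln2k}+\Lambda r}{\sqrt N}.$$

The proof uses two standard facts about centered Gaussian processes [15]. The Sudakov–Fernique inequality says that increasing the variances of all increments cannot decrease the expected supremum. Gaussian concentration implies that the expected maximum of $k$ functions of a standard Gaussian vector, each $\lambda$-Lipschitz, exceeds the largest of their means by at most $\lambda\sqrt{2\ln k}$.

**Proof:** By symmetrization, the left side is at most $(C/N)\,\mathbb E\sup_{x\in W}|\sum_t\xi_tg_t(x)|$, where the $\xi_t$ are independent standard Gaussians. Condition on the $g_t$ and put $\beta_i=\sum_t\lambda_i(g_t)$, so that $\sum_i\beta_i\le N\Lambda$. By the Cauchy–Schwarz inequality,
$$\sum_t\big(g_t(x)-g_t(x')\big)^2\le\Lambda\sum_i\beta_i(x_i-x_i')^2.$$
Let $W'$ be one of the pieces of $W$, and fix $x^0\in W'$. With independent standard Gaussians $\zeta_i$, the Sudakov–Fernique inequality gives
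$$\mathbb E\sup_{x\in W'}\sum_t\xi_t\big(g_t(x)-g_t(x^0)\big)\le\mathbb E\sup_{x\in W'}\sum_i\zeta_i\sqrt{\Lambda\beta_i}\,(x_i-x^0_i)\le\Lambda r\sqrt N.$$
Hence $\mathbb E\sup_{W'}|\sum_t\xi_tg_t|\le(b+2\Lambda r)\sqrt N$. This supremum is a $b\sqrt N$-Lipschitz function of $\xi$, so taking the maximum over the pieces adds at most $b\sqrt{2N\ln k}$. $\square$

### 3.2 Neural networks

It is convenient to let the layers differ. Write $\operatorname{aco}F$ for the set of finite sums $\sum w_if_i$ with $f_i\in F$ and $\sum|w_i|\le1$. Let $H_0$ consist of the $n$ coordinate functions and the constant $1$. Given numbers $a_j\ge1$ and functions $\psi_j:\mathbb R\to[-1,1]$, define $F_0=\{0\}$ and
$$F_j=\{\psi_j\circ(u+v):u\in a_j\operatorname{aco}H_0,\ v\in a_j\operatorname{aco}F_{j-1}\}.$$
Put $\Pi_j=a_1\cdots a_j$ and $\Pi_0=1$.

**Lemma 6** *If $\psi_1,\dots,\psi_j$ are smooth, then $F_j$ has a $(C_0,\,C^j\Pi_j^2B^2\ln2n)$-representation of slope $C^j\Pi_j$.*

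**Proof:** Every member of $\operatorname{aco}F$ is a convex combination of members of $F\cup-F$. So a $(b,K)$-representation of $F$ with slope $\Lambda$ gives an $(ab,K+\ln2)$-representation of $a\operatorname{aco}F$ with slope $a\Lambda$. The class $H_0$ represents itself, with parameters $(B,\ln(n+1))$ and slope $1$.

Theorem 4 now gives a $(C_0,K_j)$-representation of $F_j$ with slope $\Lambda_j$, where $K_0=\Lambda_0=0$ and
$$K_j=C_0\Big(1+a_j^2B^2\ln(2n+2)+C_0^2a_j^2(K_{j-1}+\ln2)\Big),\qquad\Lambda_j=C_0a_j(1+\Lambda_{j-1}).$$
The lemma follows by induction. $\square$

**Theorem 7** *Suppose $\psi_1,\dots,\psi_{\ell-1}$ are smooth, $\psi_\ell$ is $1$-Lipschitz, and every $U(x)$ is a $(k,r)$-set. Then for $0<\alpha\le1$,*
$$\ln\mathcal N_{\rm r}(F_\ell^U,\alpha)\le\frac{C^\ell\,\Pi_\ell^2B^2\ln2n}{\alpha^2}\Big(\ln2k+\Pi_{\ell-1}^2r^2\Big). \tag{9}$$

**Proof:** Write $h\in F_\ell$ as $\psi_\ell\circ(u+v)$. By Lemma 6 and its proof, the classes containing $u$ and $v$ have representations with the following parameters.

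| | $b$ | $K$ | $\Lambda$ |
|---|---|---|---|
| $u$ | $a_\ell B$ | $\ln(2n+2)$ | $a_\ell$ |
| $v$ | $C_0a_\ell$ | $C^\ell\Pi_{\ell-1}^2B^2\ln2n$ | $C^\ell\Pi_\ell$ |

For each of the two, draw $N=\lceil C(b^2\ln2k+\Lambda^2r^2)/\alpha^2\rceil$ independent functions, and call the means $\bar u$ and $\bar v$. The expected total length of the functions drawn is at most a number $s_0$ of the form given on the right of (9). Put $\bar h=\psi_\ell\circ(\bar u+\bar v)$.

Fix $(x,y)$. If the constant in $N$ is large enough, Lemma 5 gives $\mathbb E\sup_{U(x)}|\bar h-h|\le\alpha/16$. Therefore
$$\Pr\big(|\bar h^U(x,y)-h^U(x,y)|>\alpha\big)\le1/16.$$
The total length exceeds $16s_0$ with probability at most $1/16$. By the summability condition, at most $e^{16s_0}$ possible draws have total length at most $16s_0$. Let $\mathcal G$ be the set of functions $\bar h^U$ arising from these draws; it does not depend on $h$. Replacing any longer draw by a fixed member of $\mathcal G$ shows that $\mathcal G$ is a random $\alpha$-cover. $\square$

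## 4 Discussion

Let $\sigma:\mathbb R\to[-1,1]$ be $L$-Lipschitz, and assume $AL\ge1$. For $\ell\ge1$, let
$$H_\ell=\Big\{\sigma\Big(\sum_{i=1}^Nw_if_i\Big):N\in\mathbb N,\ f_i\in\bigcup_{j<\ell}H_j,\ \sum_i|w_i|\le A\Big\}.$$
This is Bartlett's class, enlarged by a constant input. Define
$$\operatorname{er}^U(h)=\bar P\{h^U\le0\},\qquad\hat{\operatorname{er}}^{U,\gamma}(h)=\hat P\{h^U<\gamma\}.$$
When $U(x)=\{x\}$ and the examples are independent and identically distributed, the first quantity bounds the usual misclassification probability, and the second is the usual margin error estimate.

We can now state the main theorem.

**Theorem 8** *Suppose that $t\mapsto\sigma(t/L)$ is smooth, and put $\tau=\gamma/(8(AL)^\ell)$. Suppose that every $U(x)$ is within Hausdorff distance $\tau$, in the maximum norm, of a $(k,r)$-set. Let*
$$D=\frac{(CAL)^{2\ell}B^2\ln2n}{\gamma^2}\Big(\ln2k+(AL)^{2\ell-2}r^2\Big).$$
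*Then, for any joint distribution of the $m$ examples, each of the following holds for all $h\in H_\ell$ with probability at least $1-\delta$:*
$$\operatorname{er}^U(h)\le\hat{\operatorname{er}}^{U,\gamma}(h)+C\sqrt{\frac{D+\ln(1/\delta)}m},$$
$$\operatorname{er}^U(h)\le2\,\hat{\operatorname{er}}^{U,\gamma}(h)+C\,\frac{D\ln(2+m/D)+\ln(1/\delta)}m.$$

**Proof:** Take $a_j=AL$ and $\psi_j(t)=\sigma(t/L)$. Since $H_1\subseteq H_2\subseteq\cdots$, induction gives $H_\ell\subseteq F_\ell$. Let $U'(x)$ be a $(k,r)$-set within distance $\tau$ of $U(x)$. Every $h\in H_\ell$ is $(AL)^\ell$-Lipschitz in the maximum norm, so $|h^U-h^{U'}|\le\gamma/8$. It follows that
$$\mathcal N_{\rm r}(H_\ell^U,\gamma/4)\le\mathcal N_{\rm r}(F_\ell^{U'},\gamma/8).$$
Theorems 7 and 2 complete the proof. $\square$

The standard sigmoid $(1-e^{-t})/(1+e^{-t})=\tanh(t/2)$ satisfies the hypothesis with its own Lipschitz constant, $L=1/2$. Any $\sigma$ with four bounded continuous derivatives satisfies it for a suitable $L$. The following choices of $U$ are of particular interest. All balls are intersected with $X$.

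1. *No perturbation.* Take $k=1$ and $r=0$. This gives (2) for an arbitrary process.
2. *Euclidean balls of radius $\epsilon$.* Take $k=1$ and $r=2\epsilon$. This gives the bound in the abstract.
3. *$\ell_p$ balls of radius $\epsilon$, for $2<p<\infty$.* Set to zero each coordinate of the perturbation that has magnitude at most $\tau$. What remains has squared Euclidean norm at most $\epsilon^p\tau^{2-p}$. So we may take $k=1$ and $r^2=4\epsilon^p\tau^{2-p}$, and the dependence on $n$ is still logarithmic.
4. *Arbitrary sets.* Divide $X$ into cubes of side at most $\tau$, and keep one point of $U(x)$ from each cube that it meets. This gives $k=\lceil2B/\tau\rceil^n$ and $r=0$, so $D$ is nearly linear in $n$.

The same argument recovers (1) for every Lipschitz squashing function, without independence and without the factor $\log^2m$.

**Corollary 9** *Let $\sigma:\mathbb R\to[-1,1]$ be any $L$-Lipschitz function and let $U(x)=\{x\}$. The conclusions of Theorem 8 hold with*
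$$D=c_\ell\,B^2(AL)^{\ell(\ell+1)}\gamma^{-2\ell}\ln2n,$$
*where $c_\ell$ depends only on $\ell$.*

**Proof:** Put $a=AL$ and $\psi(t)=\sigma(t/L)$. For $j<\ell$, let $\eta_j=\gamma/(8\ell a^{\ell-j})$. Convolve $\psi$ with a fixed infinitely differentiable density, rescaled to have support in $[-\eta_j,\eta_j]$. The result is within $\eta_j$ of $\psi$, and has the form $\psi_j(Ct/\eta_j)$ with $\psi_j$ smooth. Take $a_j=Ca/\eta_j$ for $j<\ell$, and take $a_\ell=a$ and $\psi_\ell=\psi$.

Replacing the squashing functions one layer at a time shows that every $h\in H_\ell$ is uniformly within $\sum_{j<\ell}\eta_ja^{\ell-j}\le\gamma/8$ of a member of $F_\ell$. Also $\Pi_\ell^2\le c_\ell\,a^{\ell(\ell+1)}\gamma^{2-2\ell}$. Apply Theorem 7 with $\alpha=\gamma/8$, and then Theorem 2. $\square$

## 5 Lower Bounds

In this section $\sigma=\tanh$ and $L=1$. The standard sigmoid gives the same class with $A$ doubled. For independent examples with distribution $P$, define
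$$\operatorname{gap}_m(P)=\mathbb E\sup_{h\in H_\ell}\big(\operatorname{er}^U(h)-\hat{\operatorname{er}}^{U,\gamma}(h)\big).$$
Integrating over $\delta$ in Theorem 8 gives $\operatorname{gap}_m(P)\le C\sqrt{D/m}$.

**Theorem 10** *There is a universal constant $A_0$ such that the following holds for $A\ge A_0$, $\ell\ge2$ and $\gamma\le1/2$. In each case below, some distribution $P$ has*
$$\operatorname{gap}_m(P)\ge c\min\{1,\sqrt{d/m}\}\qquad\text{for all }m.$$

1. *The sets $U(x)$ are Euclidean balls of radius $\epsilon\ge0$. With $V=A^\ell B/\gamma$ and $E=\epsilon^2A^{2\ell-2}$, we have $n\ge CV^4(1+E)^2$ and*
$$d=\frac{V^2(1+E)}{\ln^C(3+E)}.$$
2. *The sets $U(x)$ are balls of radius $\epsilon$ in the maximum norm, with $C/A\le\epsilon\le c$. We have $\ell=2$, $B=1$, $n\ge C$ and $d=n/\ln^Cn$.*

In the first case, Theorem 8 gives $D\le C^\ell V^2(1+E)\ln2n$. In the second, it gives $D=O(n\ln n)$ for fixed $A$ and $\gamma$. So at fixed depth, both bounds are tight up to logarithms. These are limits on bounds that hold uniformly over the class; we make no claim about particular learning algorithms.

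The idea of the proof is that the network stores encoded messages, and the pattern names one bit of one message. To cause an error, the adversary must write into its perturbation a proof that this bit is $1$, and the network checks the proof. We use two known results.

**Lemma 11 (Spielman [22])** *There is a constant $\kappa>0$ such that, for every $J$, some map $\operatorname{Enc}:\{0,1\}^J\to\{0,1\}^{J'}$ with $J'\le CJ$ is computed by a circuit of size at most $CJ$, and sends distinct messages to words at relative Hamming distance at least $2\kappa$.*

We may assume that each codeword begins with its message, since prefixing the message changes only the constants.

**Lemma 12 (Dinur [7]; see also [8])** *There is a constant $0<\rho\le1$ with the following property. For every Boolean circuit of size $s\ge2$, there is a 3-CNF formula in the inputs of the circuit and some auxiliary variables, with at most $Cs\ln^Cs$ variables in all, such that:*

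1. *every accepted input extends to a satisfying assignment;*
2. *an assignment whose input part has relative distance at least $\alpha$ from every accepted input violates at least a fraction $\rho\alpha$ of the clauses.*

Dinur states this assignment tester for binary constraints over a constant alphabet. Writing each constraint as a bounded number of clauses gives the form above.

Apply Lemma 12 to the circuit that accepts a pair of words exactly when both are codewords and their messages have a $1$ in a common position. This circuit has size $O(J)$, because it can re-encode the two messages and compare. Let $S=S(J)\le CJ\ln^C(2J)$ be the number of variables of the resulting formula, and let $I$ be its set of $2J'$ input variables.

Say that a finite subset of $X$ is *robustly shattered* if, for each of its subsets, some $h\in H_\ell$ has $h^U(x,1)\le-\gamma$ on that subset and $h^U(x,1)\ge\gamma$ at the remaining points.

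**Lemma 13** *Let $A\ge A_0$, $\ell\ge2$ and $\gamma\le1/2$, and let $U(x)$ be the $\ell_p$ ball of radius $\epsilon$, where $2\le p\le\infty$. Suppose that $G$ is a power of two, $J$ and $R$ are positive integers, and*
$$\sqrt G\le\frac{cA^\ell B}\gamma,\qquad\epsilon\sqrt G\le cBR^{1/p},\qquad S^{1/p}\le c\,\epsilon A^{\ell-1},\qquad n\ge R(G+S)+S. \tag{10}$$
*Then some set of $GJ$ points is robustly shattered. If $J=1$, the third condition can be omitted.*

**Proof:** Put $\theta=\rho\kappa/16$ and $\eta=16\gamma/(\theta A)$. For $A_0$ large, $\eta\le\theta\le1/16$.

*The points.* For $i\le G$ and $j\le J$, the point $x^{ij}$ has three groups of coordinates.

- The first holds $B$ times row $i$ of a $G\times G$ Hadamard matrix, with each entry repeated in a block of $R$ coordinates.
- The second holds $B\operatorname{Enc}(e_j)$, repeated in the same way, where $e_j$ is the $j$th unit vector.
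- The third has one coordinate $x_v$ for each variable $v$ of the formula, and these are zero.

Any remaining coordinates are zero. Fix a matrix $M\in\{0,1\}^{G\times J}$, with rows $M_i$, indicating the desired subset. Let $w^{ij}=(\operatorname{Enc}(M_i),\operatorname{Enc}(e_j))\in\{0,1\}^I$. If $M_{ij}=1$, this word is accepted. Otherwise it has relative distance at least $\kappa$ from every accepted word.

*An amplifier.* Let $C_1\ge1$ be a universal constant, specified below. Let $\Psi$ be $A/C_1$ times the $(\ell-2)$-fold iterate of $t\mapsto\tanh(At)$. Then $\Psi(0)=0$, and $\Psi$ has Lipschitz constant $\Gamma=A^{\ell-1}/C_1$. If $A\ge4C_1$, then
$$0\le\Psi^{-1}(y)\le2y/\Gamma\qquad(0\le y\le1). \tag{11}$$
To see this, put $y_0=C_1y/A\le1/4$ and $y_{q+1}=\operatorname{artanh}(y_q)/A$. Then $y_{q+1}\le y_qe^{2y_q^2}/A\le y_q/2$, and $\prod_qe^{2y_q^2}\le e^{1/6}<2$.

*The stored words.* For each $v\in I$ and $b\in\{0,1\}$ there is an affine function $t_{v,b}$ of the block averages such that
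$$t_{v,b}(x^{ij})=\Psi^{-1}(\eta)\,\mathbf 1\{w^{ij}_v=b\}\qquad\text{for all }i,j.$$
We can choose it with constant term at most $\Psi^{-1}(\eta)$ in magnitude, and with other coefficients of total magnitude at most $\Psi^{-1}(\eta)\sqrt G/B$. For $v$ in the second half of $I$, read the appropriate block. For $v$ in the first half, use the fact that a Hadamard matrix $\mathsf H$ satisfies $\|\mathsf H^{-1}y\|_1\le\|y\|_2$.

By (11) and the first condition in (10), $t_{v,b}\in\operatorname{aco}H_0$. Put $u_{v,b}=\Psi\circ t_{v,b}$. A perturbation changes a block average by at most $\epsilon R^{-1/p}$. By (11) and the second condition in (10), throughout $U(x^{ij})$ we have
$$\big|u_{v,b}-\eta\,\mathbf 1\{w_v^{ij}=b\}\big|\le2\eta\sqrt G\,\epsilon R^{-1/p}/B\le\theta\eta. \tag{12}$$

If $J=1$, let $v$ be the position of the message bit $M_{i1}$, and take
$$h=\tanh\big(2\gamma-(4\gamma/\eta)\tanh u_{v,1}\big)\in H_\ell.$$
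By (12), the outer argument is at most $-3\gamma/2$ when $M_{i1}=1$, and at least $3\gamma/2$ otherwise. Since $\tanh t\ge3t/4$ on $[0,1]$, this proves the last statement of the lemma.

*Checking the input variables.* For general $J$, regard $\xi_v=\Psi(x_v)$ as the value of variable $v$. Choose a constant $T>2$ such that $\tanh't\le\theta$ for $|t|\ge T/2-1$. For $v\in I$, define
$$\operatorname{Rew}_v=\frac1\eta\sum_{b=0}^1\Big(\tanh\big(T(\xi_v-b)+u_{v,b}\big)-\tanh\big(T(\xi_v-b)\big)\Big).$$
By (12), on $U(x^{ij})$ this is within $2\theta$ of $(\tanh(t+\eta)-\tanh t)/\eta$, where $t=T(\xi_v-w_v^{ij})$. Hence:

- $\operatorname{Rew}_v\le1+2\theta$ always;
- $\operatorname{Rew}_v\ge1-3\theta$ if $\xi_v=w_v^{ij}$;
- $\operatorname{Rew}_v\le3\theta$ if $|\xi_v-w_v^{ij}|\ge1/2$.

*Checking the clauses.* Let
$$\beta(t)=\min\{1,6\operatorname{dist}(t,\{0,1\})\},\qquad \chi(t)=\min\{1,\max\{0,2-2t\}\}.$$
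Give each literal the value $\xi_v$ or $1-\xi_v$, according to its sign. For a clause with literal values $l_1,l_2,l_3$, consider
$$\chi(l_1+l_2+l_3)+\beta(l_1)+\beta(l_2)+\beta(l_3).$$
This is nonnegative, and it vanishes at Boolean values that satisfy the clause. It is at least $1$ if rounding the $\xi_v$ to the nearest Boolean values violates the clause. Indeed, in that case either some $\beta(l_q)=1$, or all three literal values are below $1/6$.

Each of $\beta$ and $\chi$ is within $\theta$, uniformly on $\mathbb R$, of a constant plus a finite linear combination of functions $\tanh(at+a')$. (Approximate by a staircase with small steps, and replace each step by a steep sigmoid.) Let $\operatorname{Pen}$ denote the clause expression with these approximations substituted. The substitution changes its value by at most $4\theta$.

*The network.* Let $Q$ be the average of $\operatorname{Rew}_v$ over $I$, minus the average of $\operatorname{Pen}$ over the clauses. Set
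$$h=\tanh\Big(\frac{2\gamma}\theta(1-8\theta-Q)\Big).$$
Every $\tanh$ unit appearing in $\operatorname{Rew}_v$ or $\operatorname{Pen}$ reads the quantities $\xi_v$, $u_{v,b}$ and $1$ with total weight bounded by a universal constant. We take $C_1$ to be this constant, so that these units belong to $H_{\ell-1}$. The output unit has total weight at most
$$(2\gamma/\theta)(4/\eta+C)\le A/2+C/\theta\le A.$$
Thus $h\in H_\ell$.

Suppose $M_{ij}=1$. Extend $w^{ij}$ to a satisfying assignment, and move $x_v$ to $\Psi^{-1}(1)$ for each variable with value $1$. The new point lies in $X$. By (11) and the third condition in (10), the perturbation has norm at most $2S^{1/p}/\Gamma\le\epsilon$. At this point $Q\ge1-7\theta$, so $h\le-\tanh2\gamma\le-\gamma$.

Suppose $M_{ij}=0$, and take any point of $U(x^{ij})$. Round the $\xi_v$, and let $\alpha$ be the fraction of input variables at which the result differs from $w^{ij}$. The rounded assignment violates at least a fraction $\rho(\kappa-\alpha)$ of the clauses. Therefore
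$$Q\le(1-\alpha+3\theta)-\big(\rho(\kappa-\alpha)-4\theta\big)\le1-9\theta,$$
and $h\ge\tanh2\gamma\ge\gamma$. $\square$

**Proof:** (of Theorem 10) For the first case, let $G$ be the largest power of two allowed by the first condition in (10), so that $G\ge\max\{2,cV^2\}$. Let $R$ be the smallest positive integer allowed by the second, so that $R\le C(1+E)V^2$. If $E$ exceeds a sufficiently large constant, the third condition holds for some $J\ge cE/\ln^CE$. Otherwise take $J=1$. In either case $S\le C(1+E)$, so the assumption on $n$ gives the fourth condition.

For the second case, take $p=\infty$ and $G=R=1$. Then (10) holds for some $J\ge cn/\ln^Cn$.

In both cases, Lemma 13 gives a robustly shattered set of $d'\ge\max\{2,cd\}$ points. Let $P$ be uniform on this set, with label $1$. Choose $h$ to err exactly at the points where $\hat P$ has less mass than $P$. Then $\operatorname{er}^U(h)-\hat{\operatorname{er}}^{U,\gamma}(h)$ is the total variation distance between $P$ and $\hat P$.

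If $m\le d'/2$, this distance is at least $1/2$. Otherwise, the number of occurrences of a given point is binomial, with variance $v\ge m/(2d')\ge1/4$ and fourth central moment at most $v+3v^2\le7v^2$. By Hölder's inequality, its mean absolute deviation is at least $\sqrt{v/7}$. So the expected distance is at least $(d'/2m)\sqrt{v/7}\ge c\sqrt{d'/m}$. $\square$

## 6 Further Work

Each use of Theorem 4 costs a constant factor, which accounts for the factor $C^{2\ell}$ in Theorem 8. We have not determined how much of it is necessary for dependent data. Nor have we tried to minimize the number of derivatives required of the squashing function.

For $\ell_p$ perturbations with $2<p<\infty$, Theorem 8 gives a sample size that is logarithmic in the input dimension. However, it exceeds the lower bound from Lemma 13 by a factor of about $(AL/\gamma)^{p-2}$, and we leave the correct exponent open.

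Finally, we have treated only the part of Bartlett's theorem in which all weights are bounded. His result for two-layer networks with unrestricted input weights does not extend to arbitrary processes, because those networks include threshold functions, for which the uniform martingale law of large numbers fails [19].
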